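# A Tight Lower Bound for Truthful Maximization of Gross Substitutes Utility under Matroid and Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shioura gave polynomial-time approximation schemes (PTASes) for maximizing one M♮-concave function under a fixed number of budgets, and the sum of two such functions under one budget. We ask whether these schemes can be made truthful when the functions are private and are accessed by value queries. For the second problem, no constant ratio survives. Even with a single agent having a monotone gross substitutes utility on $n$ items, a public partition matroid, and one budget, a universally truthful mechanism making at most $2^{n^\gamma}$ value queries guarantees only an $O(\log\log n/\log n)$ fraction of the optimum. Here $\gamma>0$ is an absolute constant. A deterministic polynomial-time truthful mechanism matches this bound up to a constant factor. The first problem, in contrast, admits a truthful PTAS.

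*Key words:* discrete concave function; gross substitutes utility; budget constraints; truthful mechanism; query complexity

## 1. Introduction.

Let $N$ be a set of $n$ items. Shioura [22] obtained a PTAS for each of the following problems, where $k$ is fixed:

$$(k\mathrm{BM}^\natural\mathrm M)\qquad \text{Maximize } f(X)\ \text{ subject to } X\in\mathcal F,\ c_i(X)\le B_i\ (i=1,\dots,k),$$

$$(1\mathrm{BM}^\natural\mathrm I)\qquad \text{Maximize } f_1(X)+f_2(X)\ \text{ subject to } X\in\mathcal F_1\cap\mathcal F_2,\ c(X)\le B.$$

Costs and budgets are nonnegative. Each function is M♮-concave on the independent sets of a matroid and vanishes at $\emptyset$. The M♮-concave functions on $2^N$ are exactly the gross substitutes (GS) utilities [9]. For linear objectives and one budget, efficient PTASes are now known [4, 6], and fully polynomial schemes are ruled out [5].

These problems are motivated by markets and auctions, where utilities are private. Without budgets they can be solved exactly, so VCG payments elicit the utilities with no loss of value. We determine the loss once a budget is present.

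**Truthful mechanisms.** Costs, budgets and matroids are public, and each function belongs to an agent. All numbers are rational. A *mechanism* makes value queries to the reported functions, selects a feasible set $X$, and charges payments. An agent's profit is her value for $X$ minus her payment.

A deterministic mechanism is *truthful* if an honest report maximizes each agent's profit, whatever the others report. A *universally truthful* mechanism is a probability distribution over deterministic truthful ones. It has *ratio* $\alpha$ if its expected objective value is always at least $\alpha\cdot\mathrm{OPT}$.

A standard way to obtain truthfulness is to maximize the objective exactly over a family of feasible sets that does not depend on the reports, and to charge VCG payments [18]. Such a mechanism is called *maximal in range*.

**Our main result.** The lower bound already holds for the one-agent problem

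$$(\mathrm P)\qquad \text{Maximize } f(X)\ \text{ subject to } X\in\mathcal F,\ c(X)\le B,$$

where $f$ is a monotone GS utility on $2^N$ with $f(\emptyset)=0$, and $\mathcal F$ is a partition matroid. This is the case of (1BM♮I) in which $f_2$ is zero on $\mathcal F$.

**Theorem 1.1** *There is a constant $\gamma>0$ such that, for every large $n$, there are a partition matroid and a budget constraint on $n$ items with the following property. Every universally truthful mechanism for* (P) *that always makes at most $2^{n^\gamma}$ value queries has ratio $O(\log\log n/\log n)$.*

The mechanism need not be maximal in range, and its computation is unrestricted. The query bound depends on $n$ alone, as does the running time of the PTAS for (1BM♮I) in [22, Th. 1.5]. We make no claim about mechanisms that are only truthful in expectation.

For deterministic mechanisms, a second agent can take the place of the matroid.

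**Corollary 1.2** *Consider* (1BM♮I) *with $\mathcal F_1=\mathcal F_2=2^N$ and two GS utilities that need not be monotone. Every deterministic truthful mechanism making at most $2^{n^\gamma}$ value queries has ratio $O(\log\log n/\log n)$.*

The closest earlier results concern submodular utilities under a cardinality constraint. There, truthfulness costs a polynomial factor, as shown by Papadimitriou et al. [19], Dobzinski [2], and Dughmi and Vondrák [8]. Their hard utilities cannot all be GS, since a GS utility can be maximized exactly under a cardinality constraint.

Gaps between approximation schemes and truthfulness are known in other domains, for deterministic mechanisms [1] and for maximal-in-range mechanisms [7]. The lower bounds for GS bidders in [3, 20] concern a stronger requirement, namely dominant strategies in an interactive protocol. On the positive side, Grandoni et al. [10] give truthful schemes for budgeted problems with linear objectives in which each agent controls one element.

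**Our second result.** Theorem 1.1 is tight, and it does not extend to the first problem of [22].

**Theorem 1.3** (i) (1BM♮I) *has a deterministic truthful mechanism with ratio $(1-o(1))\log\log n/\log n$ that runs in time polynomial in $n$.*

(ii) *For fixed $k$ and $\varepsilon>0$,* ($k$BM♮M) *has a deterministic polynomial-time truthful mechanism with ratio $1-\varepsilon$.*

In particular, removing either the matroid or the budget from (P) restores a truthful PTAS.

**Outline of the proof.** As in [2], we avoid characterizing truthful mechanisms and use only the fact that the agent must be given her best available option. For submodular utilities, a large and suitably structured set of options is already hard to search. For GS utilities size is no obstacle, since every matroid can be searched efficiently. We therefore study arbitrary families over which all GS functions can be maximized with few queries.

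*Step 1:* In such a family, the near-optimal sets for a random linear function form few clusters.

*Step 2:* If every member chooses one item from each of a number of pairs, then the family cannot adapt these choices to random preferences.

*Step 3:* Consequently, a typical part of the partition matroid serves at most one cost scale. A good solution to our instance needs $\Theta(\log n/\log\log n)$ scales at once.

**Organization of this paper.** Section 2 collects tools. Section 3 develops the structure used in Steps 1 and 2, and Section 4 proves Theorem 1.1 and Corollary 1.2. Theorem 1.3 is proved in Section 5.

## 2. Preliminaries.

We write $w(X)=\sum_{e\in X}w(e)$. The *distance* between sets $X$ and $Y$ is $|X\triangle Y|$.

### 2.1 GS functions.

A *GS function* is an M♮-concave function on all subsets of a finite set. It need not be monotone or vanish at $\emptyset$. We use the following known facts.

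- The class contains matroid rank functions and concave functions of $|X|$. It is closed under positive scaling, addition of affine functions, restriction, and sums of functions on disjoint ground sets [17].
- The greedy algorithm maximizes a GS function over the subsets of a given set with at most $n^2$ queries ($n\ge2$), one of which is its output [17].
- If $g$ is GS, then so is $X\mapsto\max_{Y\subseteq X}g(Y)$ [22, Prop. A.1].
- A function $g$ is GS if and only if it is submodular and, for all $S$ and distinct $x,y,z\notin S$, the maximum of the following three numbers is attained at least twice [21]:
$$g(S+x+y)+g(S+z),\quad g(S+x+z)+g(S+y),\quad g(S+y+z)+g(S+x).\tag{1}$$

Our hard functions hide information on a code. This idea goes back to Knuth's construction of matroids [13]. It is used for GS functions by Hajek [12] and for oracle lower bounds in [5].

**Lemma 2.1** *If the members of $\mathcal K\subseteq 2^E$ have pairwise distance at least $3$, then $g(S)=-\binom{|S|}2-\mathbf 1[S\in\mathcal K]$ is GS.*

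*Proof.* The quadratic term contributes $1$ to $g(S+x)+g(S+y)-g(S)-g(S+x+y)$, and at most one of $S+x$ and $S+y$ lies in $\mathcal K$. Hence $g$ is submodular.

The quadratic term contributes equally to the three sums in (1). Sets occurring in different sums have distance at most $2$, so $\mathcal K$ lowers at most one of the sums. □

### 2.2 Probabilistic and counting tools.

Besides Chernoff bounds, we use the following standard facts (see [15] for the first two).

**(T1)** Call $Z$ *$d$-subgaussian* if $\mathbb E e^{\lambda Z}\le e^{\lambda^2d/2}$ for all $\lambda$. This holds for a sum of at most $d$ independent centered variables in $[-1,1]$. It also holds for $F-\mathbb EF$ when $F$ depends on at most $d$ independent variables, each of which can change it by at most $1$. The maximum of $t$ such variables has expectation at most $\sqrt{2d\ln t}$.

**(T2)** If a function $F$ of a uniformly random permutation of $N$ changes by at most $K$ under a transposition, then $\Pr[|F-\mathbb EF|\ge x]\le2\exp(-x^2/(2nK^2))$.

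**(T3)** (Sauer–Shelah) A family $\mathcal T\subseteq2^N$ has at most $(n+1)^{\mathrm{vc}(\mathcal T)}$ members, where $\mathrm{vc}(\mathcal T)$ is the largest size of a set shattered by $\mathcal T$.

## 3. Families over which GS functions can be maximized.

In Sections 3 and 4, $q$ is a power of two and $n=q^m$ for a fixed integer $m$. We always assume that $q$ is large in terms of the fixed exponents. Put $Q=\lfloor e^{q/2}\rfloor$.

A nonempty family $\mathcal S\subseteq2^N$ is *tractable* if, for every finite collection of GS functions, some deterministic procedure finds a maximizer over $\mathcal S$ of each function in the collection with at most $Q$ value queries. We require the output to be one of the queried sets.

For $w\in\mathbb Q^N$ and $s\ge0$, and with $\mathcal S$ understood, put
$$\varphi(w)=\max_{X\in\mathcal S}w(X),\qquad \mathcal T_w(s)=\{X\in\mathcal S\mid w(X)\ge\varphi(w)-s\}.$$

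### 3.1 From mechanisms to tractable families.

Suppose that a truthful mechanism for (P) selects $X$ on $f$ and $X'$ on $f'$. Adding the two incentive constraints gives the usual weak monotonicity condition
$$f(X)-f(X')\ge f'(X)-f'(X').\tag2$$
A rule assigning a feasible set to each utility of (P) is *admissible* if it satisfies (2) and can be computed, on every finite collection of utilities, with at most $2^{q/2}$ queries.

**Lemma 3.1** *The family $\mathcal R$ of all subsets of the sets selected by an admissible rule is tractable.*

*Proof.* For each selected set $X$, fix a utility $f_X$ on which it is selected. For $g$ in a given finite collection, put $\hat g(X)=\max_{S\subseteq X}g(S)-g(\emptyset)$. This is a monotone GS utility.

If the rule selects $Y$ on $\Lambda\hat g$, then (2) gives $\Lambda(\hat g(Y)-\hat g(X))\ge f_X(Y)-f_X(X)$ for every selected $X$. Choose $\Lambda$ so large that this forces $\hat g(Y)\ge\hat g(X)$ throughout the collection. A best subset of $Y$ then maximizes $g$ over $\mathcal R$. Simulating the rule and finding this subset takes at most $(2^{q/2}+1)n^2\le Q$ queries to $g$. □

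**Lemma 3.2** *Let $\mathcal S$ be tractable, $E\subseteq N$, $y\in\mathbb Q^E$, and let $g$ be a GS function on $N\setminus E$. The traces $X\cap E$ of the maximizers of $y(X\cap E)+g(X\setminus E)$ over $\mathcal S$ form a tractable family.*

*Proof.* For $f$ in a given finite collection, maximize the GS function $f(X\cap E)+\Lambda\,(y(X\cap E)+g(X\setminus E))$ over $\mathcal S$, with $\Lambda$ large. □

### 3.2 Near-optimal sets form few clusters.

**Lemma 3.3** *Let $a$ be a positive integer, $b=8(a+2)$, and $m\ge b$. Let $\mathcal S$ be tractable and $s>0$, and suppose that*
$$|\mathcal T_w(q^bs)|\le\exp(n/q^b).$$
*Then there are at most $e^q$ members of $\mathcal T_w(s)$, called centers, such that every member of $\mathcal T_w(s)$ is within distance $n/q^a$ of a center.*

*Proof.* Take a maximal subfamily of $\mathcal T_w(s)$ with pairwise distances greater than $n/q^a$. Suppose it has more than $e^q$ members. Then it contains a family $\mathcal Z$ of $nQ+1$ sets of a common size $d$. We construct a GS function that lowers all near-optimal sets, in such a way that each $Z\in\mathcal Z$ can be restored separately.

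Put $K=q^{a+2}$ and partition $N$ uniformly at random into blocks $N_1,\dots,N_{n/K}$ of size $K$. Label the items of each block by distinct nonzero vectors of a binary vector space with $2K$ elements. Independently for each block, choose a uniformly random vector, and let $\mathcal K_l$ consist of the subsets of $N_l$ whose labels sum to it. The members of $\mathcal K_l$ have pairwise distance at least $3$. Define
$$\Pi(X)=\sum_l\binom{|X\cap N_l|}2,\qquad D(X)=\sum_l\mathbf 1[X\cap N_l\in\mathcal K_l].$$
Then $\mathbb E\,\Pi(X)=\theta\binom{|X|}2$ with $\theta=(K-1)/(n-1)$, and $D(X)$ is binomial with mean $\mu=n/(2K^2)$.

We claim that with positive probability both of the following hold:

(a) $|\Pi(X)-\theta\binom{|X|}2|\le\mu/8$ and $D(X)\ge\mu/2$ for all $X\in\mathcal T_w(q^bs)$;

(b) on every block, the members of $\mathcal Z$ have pairwise distinct traces.

By (T2) and a Chernoff bound, a given $X$ violates (a) with probability at most $3\exp(-n/(512K^6))$. There are at most $\exp(n/K^8)$ such sets, and $n\ge K^8$. A given block misses the symmetric difference of two given members of $\mathcal Z$ with probability at most $(1-q^{-a})^K\le e^{-q^2}$. Hence (b) fails with probability at most $n|\mathcal Z|^2e^{-q^2}$. Both failure probabilities tend to zero, which proves the claim.

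Fix such a choice. Let $\kappa=8s/\mu$ and
$$\ell(x)=\theta\Big(\binom x2-\frac{(x-d)^2}2\Big),\qquad f(X)=w(X)-\kappa\big(\Pi(X)+D(X)-\ell(|X|)\big).$$
The function $\ell$ is affine, so $f$ is GS by Lemma 2.1.

The expression $\Pi+D-\ell$ varies over an interval of length at most $2nK$, and $2nK\kappa=32K^3s\le q^bs$. Every maximizer $Y$ of $f$ over $\mathcal S$ therefore lies in $\mathcal T_w(q^bs)$. By (a),
$$f(Y)\le\varphi(w)-\kappa(\mu/2-\mu/8)=\varphi(w)-3s.$$

For $Z\in\mathcal Z$, define $f_Z$ in the same way after deleting $Z\cap N_l$ from $\mathcal K_l$ for every $l$. This function is also GS. Since $|Z|=d$, (a) gives
$$f_Z(Z)\ge\varphi(w)-s-\kappa\mu/8=\varphi(w)-2s.$$

Take a procedure for the collection consisting of $f$ and all $f_Z$, and run it on $f$. By (b), a query agrees on a given block with at most one member of $\mathcal Z$. So some $Z$ agrees with no query on any block. Then $f_Z$ and $f$ coincide on all queries, including the output $Y$. The procedure thus returns $Y$ on $f_Z$ as well, although $f_Z(Y)<f_Z(Z)$. This is a contradiction. □

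### 3.3 Families of choices from pairs.

Let $\{u_r,v_r\}$ $(r\in P)$ be disjoint pairs of items. Write $u_I=\{u_r\mid r\in I\}$, and define $v_I$ likewise. We call $\mathcal D\subseteq2^P$ a *tractable choice family* if $\{u_I\cup v_{P\setminus I}\mid I\in\mathcal D\}$ is tractable. For $y\in\mathbb Q^P$, put
$$\psi(y)=\max_{I\in\mathcal D}y(I),\qquad \operatorname{gap}(I)=\psi(y)-y(I).$$

**Lemma 3.4** *Let $\mathcal D$ be a tractable choice family, and let $y(r)\ge A>0$ for all $r$. For every positive integer $t$, at most $e^{qt}$ members of $\mathcal D$ have gap less than $tA$.*

*Proof.* Let $\mathcal K$ consist of the sets $u_I\cup v_{P\setminus I}$ with $I\in\mathcal D$ and $\operatorname{gap}(I)<A$. No two such $I$ differ in exactly one index, so distances in $\mathcal K$ are at least $4$. By Lemma 2.1,
$$f(X)=\sum_{r:\,u_r\in X}y(r)-A\binom{|X|}2-A\cdot\mathbf 1[X\in\mathcal K]$$
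is GS. The quadratic term is constant on our family. Deleting any one set from $\mathcal K$ makes that set the unique maximizer. A procedure that is correct for all these functions must therefore query every member of $\mathcal K$ when run on $f$. Hence $|\mathcal K|\le Q$, which settles $t=1$.

For the induction step we partition by prefixes, as in Lawler [14]. Order $P$ and regard its subsets as binary strings. Let $\mathcal D_t$ be the family of members with gap less than $tA$. For $I\in\mathcal D_{t+1}\setminus\mathcal D_t$, take the shortest prefix of $I$ that no member of $\mathcal D_t$ has. At most $n|\mathcal D_t|$ prefixes arise in this way.

The members of $\mathcal D$ with such a prefix form a tractable choice family by Lemma 3.2. They all have gap at least $tA$, so $I$ is less than $A$ below the best of them. By the first paragraph, at most $Q$ sets $I$ give the same prefix. Thus $|\mathcal D_{t+1}|\le(1+nQ)|\mathcal D_t|\le e^q|\mathcal D_t|$. □

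The next lemma says that, against a random target, choosing from $\mathcal D$ is hardly better than always taking its largest member.

**Lemma 3.5** *For every positive integer $a$, the following holds if $m$ is large enough. Let $\mathcal D\subseteq2^P$ be a tractable choice family, and let $J$ contain each element of $P$ independently with probability $1/q$. Then*
$$\mathbb E\max_{I\in\mathcal D}|I\cap J|\le\frac1q\max_{I\in\mathcal D}|I|+\frac n{q^a}.$$

*Proof.* Let $b$ be the number given by Lemma 3.3 for the exponent $3a+4$. Put
$$\delta=q^{-(3a+4)},\qquad A=q^{b+2},\qquad\lambda=4q/A.$$
We first show that if all entries of $y$ are at least $A$, and $\xi$ has independent centered entries in $[-1,1]$, then
$$\mathbb E\,\psi(y+\xi)-\psi(y)\le\lambda\delta n.\tag3$$

Let $s=\lambda n$. By Lemma 3.4, the logarithm of the number of sets with gap at most $q^bs$ is at most
$$q(q^bs/A+1)=4n/q^{b+2}+q\le n/q^b.$$
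So Lemma 3.3 applies, with weight $y(r)$ on $u_r$ and zero elsewhere. It gives at most $e^q$ centers such that each $I$ with gap at most $s$ has a center $C_I$ with $|I\triangle C_I|\le\delta n$. For the other $I$, let $C_I$ be an arbitrary center. Then
$$\psi(y+\xi)-\psi(y)\le\max_I\xi(C_I)+\max_I\Delta_I,\qquad \Delta_I=\xi(I)-\xi(C_I)-\operatorname{gap}(I).$$

By (T1), the first maximum has expectation at most $\sqrt{2nq}$. We also have
$$\mathbb E e^{\lambda\Delta_I}\le\exp\big(\lambda^2|I\triangle C_I|/2-\lambda\operatorname{gap}(I)\big)\le\exp\big(\lambda^2\delta n/2-\lambda\operatorname{gap}(I)/2\big).$$
When $\operatorname{gap}(I)>s$, the second inequality follows from $\lambda^2n\le\lambda\operatorname{gap}(I)$. By Lemma 3.4,
$$\sum_Ie^{-\lambda\operatorname{gap}(I)/2}\le\sum_{t\ge1}e^{qt-2q(t-1)}\le e^{2q}.$$
Jensen's inequality now gives $\mathbb E\max_I\Delta_I\le\lambda\delta n/2+2q/\lambda$. This proves (3) for large $m$.

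Put $W=q^{a+1}A$. Let the entries of $y$ perform independent simple random walks, starting at $A+W/q$ and stopping at $A$ or $A+W$. The set of walks that stop at $A+W$ is distributed as $J$. Hence the final vector $y^\infty$ satisfies
$$\mathbb E\,\psi(y^\infty)\ge W\,\mathbb E\max_I|I\cap J|.$$
Each walk has expected duration at most $W^2$, so it is still running after $q^{a+1}W^2$ steps with probability at most $q^{-a-1}$. Apply (3) to each of these steps, and bound the remaining change of $\psi$ by $W$ for each unfinished walk. This gives
$$\mathbb E\,\psi(y^\infty)\le(A+W/q)\max_I|I|+q^{a+1}W^2\lambda\delta n+nWq^{-a-1}.$$
After division by $W$, the right-hand side is at most $\max_I|I|/q+6nq^{-a-1}$. □

## 4. Lower bound for truthful mechanisms.

### 4.1 The instance.

Throughout this section $m$ is a sufficiently large absolute constant. We make no attempt to optimize exponents.

Let $L$ be the largest power of two with $L^{6L}\le q$, so that $L=\Theta(\log n/\log\log n)$. Put
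$$h=n/L,\qquad M=q^{109},\qquad p_j=L^{-5(L-j+2)}\quad(j=1,\dots,L).$$
Note that $p_L=L^{-10}$, $p_{j+1}=L^5p_j$, and $hp_j\ge n/q$.

The items are the pairs $(r,j)$ of a *row* $r\le h$ and a *column* $j\le L$. A set is independent if it has at most one item in each row. An item in column $j$ costs $1/(2Lp_jh)$, and $B=1$.

We define a random weight vector $w$. Independently, each item $e$ receives a uniform number $z(e)\in\{M+1,\dots,2M\}$. Independently of these numbers and of the other items, an item $e$ in column $j$ is

- *heavy* with probability $p_j$, and then $w(e)=z(e)/p_j$;
- *light* with probability $L^4p_j$, and then $w(e)=z(e)/(L^4p_j)$;
- *absent* otherwise, and then $w(e)=-n$.

The *state* of a row records which of its items are heavy, light and absent. A row has a nonabsent item with probability $O(L^{-6})$. The agent's utility is $f_w(X)=\sum_{e\in X}\max\{w(e),0\}$.

With probability at least $1/2$, column $j$ has at least $p_jh/2$ heavy items that are the only nonabsent items of their rows. Taking up to $p_jh/2$ such items from every column gives a feasible set. Therefore
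$$\mathbb E\,\mathrm{OPT}\ge LMh/4.\tag4$$

**Proposition 4.1** *If $\mathcal R$ is a tractable family of feasible sets that is closed under taking subsets, then $\mathbb E\max_{X\in\mathcal R}w(X)\le3Mh$.*

The proof occupies Sections 4.2–4.4. We first deduce the main results.

*Proof of Theorem 1.1.* By Lemma 3.1 and Proposition 4.1, every admissible rule obtains expected value at most $3Mh$ on $f_w$. So does every distribution over admissible rules. By (4), its ratio is at most $12/L$.

For general $n$, take the largest power of two $q$ with $q^m\le n$, and add dummy items that have no value and exceed the budget. Then $\gamma=1/(2m)$ has the required property. □

*Proof of Corollary 1.2.* Use the same costs, and suppose that the mechanism has ratio $\alpha>0$. Let $\rho$ be the rank function of the partition matroid. Fix the second report to be the GS utility $\Lambda(\rho(X)-|X|)$, for $\Lambda=1,2,\dots$.

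There are countably many rational monotone utilities $f$ for the first agent. Hence there is a subsequence of the $\Lambda$ along which, for every $f$, the selected set is eventually constant. The limit set is independent, since the objective value is nonnegative for every $\Lambda$.

The limit rule satisfies (2) and has ratio $\alpha$ for (P). On any finite collection it agrees with the mechanism for some $\Lambda$, so it is admissible. Thus $\alpha\le12/L$. □

### 4.2 Reduction to two columns.

From now on $\varphi$ and $\mathcal T$ refer to $\mathcal R$. Let $X(w)$ be the first maximizer of $w$ in a fixed ordering of $\mathcal R$. It contains no absent item, and it has the following consistency property.

**(C)** If $w'\le w$ and $w'$ agrees with $w$ on $X(w)$, then $X(w')=X(w)$.

Reset row $r$ so that $(r,j)$ is heavy and its other items are absent, keeping $z$ and all other rows unchanged. Let $Y_{r,j}$ be the indicator that $(r,j)$ is then selected.

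Fix columns $i<j$, and write $u_r=(r,i)$ and $v_r=(r,j)$. Let $Y'_r$ be the indicator that $v_r$ is selected when row $r$ is instead reset so that $u_r$ and $v_r$ are both heavy and its other items are absent. By (C), $Y'_r\le Y_{r,j}$. Put
$$\beta=\frac1h\sum_r\mathbb EY_{r,j},\qquad\beta'=\frac1h\sum_r\mathbb EY'_r.$$

The key fact is that offering the much more valuable item $u_r$ rarely displaces $v_r$.

**Lemma 4.2** $\beta-\beta'=O(L^{-3})$.

This lemma is proved in Section 4.4.

*Proof of Proposition 4.1.* We have $Y_{r,i}Y_{r,j}\le(Y_{r,j}-Y'_r)+Y_{r,i}Y'_r$. To bound the last term, let $\varphi_0$ be the optimal value when all of row $r$ is absent.

If $Y_{r,i}=1$, the best set containing the heavy item $u_r$ has weight at least $\varphi_0$. If $Y'_r=1$, that weight is at most $\varphi_0+2M/p_j$. Together these conditions confine $z(u_r)/p_i$ to an interval of length $2M/p_j$ determined by the other rows. Hence $\mathbb E[Y_{r,i}Y'_r]\le2L^{-5}+1/M$, and Lemma 4.2 gives
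$$\sum_r\mathbb E[Y_{r,i}Y_{r,j}]=O(h/L^3)\qquad(i<j).$$
Since $\sum_jY_{r,j}\le1+\sum_{i<j}Y_{r,i}Y_{r,j}$, we obtain $\sum_{r,j}\mathbb EY_{r,j}\le(1+O(1/L))h$.

By (C), a heavy item $(r,j)$ is selected only if $Y_{r,j}=1$, and $Y_{r,j}$ is independent of the state of row $r$. So the heavy items of $X(w)$ have expected total weight at most
$$2M\sum_{r,j}\mathbb EY_{r,j}\le(2+O(1/L))Mh.$$
Each light item has weight at most $4Mh/L^3$ times its cost, so the light items contribute at most $4Mh/L^3$. □

### 4.3 Random weights have few near-optimal sets.

**Lemma 4.3** *Fix the states of all rows. With probability at least $1-q^{-10}$ over $z$, we have $|\mathcal T_w(n/M)|\le\exp(n/q^{96})$.*

*Proof.* Let $\xi$ be a vector of independent uniform signs, and obtain $\tilde w$ from $w$ by replacing $z$ with $z+\xi$. The weight of each nonabsent item moves by an amount between $1$ and $q$.

Clipping $z(e)+\xi(e)$ to $[M+1,2M]$ gives the uniform distribution again. The upper end is exceeded with probability $1/(2M)$. Hence
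$$\mathbb E[\varphi(\tilde w)-\varphi(w)]\le qn/(2M).$$

Now fix $z$, and let $S$ be a largest set shattered by $\mathcal T_w(n/M)$. It contains no absent item. Choose a member of $\mathcal T_w(n/M)$ whose trace on $S$ is $\{e\in S\mid\xi(e)=1\}$, looking only at the signs on $S$. This member shows that
$$\mathbb E_\xi\,\varphi(\tilde w)\ge\varphi(w)-n/M+|S|/2.$$
It follows that $\mathbb E\,\mathrm{vc}(\mathcal T_w(n/M))\le2qn/M$. By (T3) and $\ln(n+1)\le q$, we get $\mathbb E\ln|\mathcal T_w(n/M)|\le2n/q^{107}$. Markov's inequality finishes the proof. □

### 4.4 Proof of Lemma 4.2.

We offer heavy items $u_r$ in a few rows. If many of them displaced $v_r$, then by Lemma 3.5 about $q$ times as many displacements would be possible at no further loss elsewhere. Even light items $u_r$ would then be selected often, which the budget forbids.

**A coupling.** Put $\pi=q^{-316}$. Consider two row states: in the first, $v_r$ is heavy and all other items are absent; in the second, $u_r$ and $v_r$ are heavy and all other items are absent.

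Define $\theta$ so that the first state has probability $\theta(1-\pi/q)$. Move probability $\theta\pi/q$ from the second state to the first, which is possible since $p_i\ge1/q$. Draw the row states independently from this modified distribution, and draw $z$ as before. We call these data the *base*, and denote their weight vector by $w^0$.

Let $H$ be the set of rows in the first state. Let $P$ contain each row of $H$ independently with probability $\pi$, and let $J$ contain each row of $P$ independently with probability $1/q$. Obtain

- $w^1$ from $w^0$ by making $u_r$ heavy for all $r\in J$;
- $w^2$ from $w^0$ by making $u_r$ light for all $r\in P$.

Then $w^1$ has the distribution of Section 4.1. Since $\theta\ge p_j/2$, the number $U=\mathbb E|J|=h\theta\pi/q$ satisfies
$$\pi n/q^3\le2U/q.\tag5$$
By a Chernoff bound, $|P|>\pi n$ has probability at most $2^{-\pi n}$, which is negligible in all estimates below.

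Let $X=X(w^1)$, $X^\circ=X\setminus u_J$, and $V=\{r\in H\mid v_r\in X\}$. By the definitions of $\beta$ and $\beta'$,
$$\mathbb E|V|\ge\beta h\theta(1-\pi/q),\qquad\mathbb E|V\cap J|=\beta'U.\tag6$$
Since $w^1\ge w^0$, we also have
$$w^0(X^\circ)\ge\varphi(w^0)-2M|J|/p_i.\tag7$$

**Approximating $V$ by a center.** Let $s=n/q^{205}$, so that $q^{96}s=n/M$. If $|P|\le\pi n$, then (7) gives $X^\circ\in\mathcal T_{w^0}(s)$.

When the event of Lemma 4.3 holds for $w^0$, apply Lemma 3.3 with $a=10$. For each center, record the set of rows $r\in H$ whose item $v_r$ it contains, and let $\mathcal C$ be the family of these sets. When the event fails, let $\mathcal C=\{\emptyset\}$. Thus $\mathcal C$ depends only on the base, and $|\mathcal C|\le e^q$.

Let $C$ be the member of $\mathcal C$ nearest to $V$, with ties broken in a fixed way. Then
$$\mathbb E|V\triangle C|\le3n/q^{10}.\tag8$$
Define
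$$I=\{r\in C\mid u_r\in X\},\qquad Z=\{r\in C\mid u_r,v_r\notin X\}.$$
We have $I\subseteq J$ and $Z\subseteq C\setminus V$, and
$$|J\cap C|\le|V\cap J|+|Z\cap P|+|I|.\tag9$$

Given the base, $J$ contains each row of $H$ independently with probability $\pi/q$. Apply (T1) to the variables $(\pi/q)|C'|-|J\cap C'|$ for $C'\in\mathcal C$. Using (5), (6) and (8), we find for large $m$ that
$$\mathbb E|J\cap C|\ge(\pi/q)\,\mathbb E|C|-\sqrt{2nq}\ge\beta U-O(U/q).\tag{10}$$

Next fix the base and the choices for all rows of $H$ except $r$. If $r\in Z\cap P$, then removing $r$ from $P$ and $J$ does not change $X$, by (C). It therefore changes neither $C$ nor $Z$. Hence $\Pr[r\in Z\cap P]\le\frac\pi{1-\pi}\Pr[r\in Z\setminus P]$, and (8) yields
$$\mathbb E|Z\cap P|\le6\pi n/q^{10}.\tag{11}$$

By (5), (6) and (9)–(11), it remains to prove that
$$\mathbb E|I|=O(U/L^3).\tag{12}$$
Call the outcome *good* if $|P|\le\pi n$ and $|Z\cap P|\le\pi n/q^7$. By (11) and Markov's inequality, the other outcomes contribute $O(\pi n/q^3)=O(U/q)$ to $\mathbb E|I|$.

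**Passing to choice families.** Fix the base and a set $P$ with $|P|\le\pi n$. The *profile* of a set of items records how many of its items have each possible $w^0$-weight. There are at most $2LM+1$ such weights.

Consider triples $\tau=(C',Z',\nu)$, where $C'\in\mathcal C$, $Z'\subseteq P$ with $|Z'|\le\pi n/q^7$, and $\nu$ is a profile. For large $m$, their number is at most
$$e^q(n+1)^{\pi n/q^7+2LM+1}\le\exp(\pi n/q^6).$$
Put $P_\tau=(P\cap C')\setminus Z'$ and $E_\tau=u_{P_\tau}\cup v_{P_\tau}$. Let $\mathcal D_\tau$ consist of the sets $I'\subseteq P_\tau$ that have a *witness* $X'\in\mathcal R$, meaning that
$$X'\cap E_\tau=u_{I'}\cup v_{P_\tau\setminus I'}\quad\text{and}\quad X'\setminus E_\tau\text{ has profile }\nu.$$

Discard the triples with $\mathcal D_\tau=\emptyset$. Each remaining $\mathcal D_\tau$ is a tractable choice family. To see this, apply Lemma 3.2 with $y=\mathbf 1$, and let $g(S)$ be minus the $\ell_1$-distance between the profile of $S$ and $\nu$. This $g$ is a sum of concave functions of cardinality on disjoint ground sets. Since members of $\mathcal R$ have at most one item per row, the maximizers are exactly the witnesses.

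Put
$$t_\tau=\max_{I'\in\mathcal D_\tau}|I'|,\qquad F_\tau=\max_{I'\in\mathcal D_\tau}|I'\cap J|.$$
The families $\mathcal D_\tau$ do not depend on $J$. Lemma 3.5 with $a=319$ gives $\mathbb E_JF_\tau\le t_\tau/q+\pi n/q^3$. Moreover, $F_\tau-\mathbb E_JF_\tau$ is $\pi n$-subgaussian. By (T1),
$$\mathbb E_J\max_\tau\,(F_\tau-t_\tau/q)^+\le3\pi n/q^3.\tag{13}$$

For a good outcome, let $\tau_*=(C,Z\cap P,\nu)$, where $\nu$ is the profile of $X^\circ\setminus E_{\tau_*}$. The set $X\setminus u_{J\setminus C}$ is a witness for $I\in\mathcal D_{\tau_*}$. As $I\subseteq J$, we get $|I|\le F_{\tau_*}$. Hence (5) and (13) give
$$\mathbb E|I|\le\frac1q\,\mathbb E[t_{\tau_*}\mathbf 1_{\rm good}]+O(U/q).\tag{14}$$

**Using the budget.** Let $\omega=M/(L^4p_i)$. A light item $u_r$ has weight between $\omega$ and $2\omega$. A heavy item $v_r$ has weight at most $2\omega/L\le\omega/2$.

For a good outcome, let $X'$ be a witness for a largest member of $\mathcal D_{\tau_*}$. Outside $E_{\tau_*}$, it has the same $w^0$-weight as $X^\circ$. Inside $E_{\tau_*}$, it uses every row of $P_{\tau_*}$ and takes $u_r$ in $t_{\tau_*}$ of them, whereas $X^\circ$ has only items $v_r$ there. Thus, by $w^2\ge w^0$ and (7),
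$$\varphi(w^2)\ge w^2(X')\ge w^0(X^\circ)+t_{\tau_*}\omega/2\ge\varphi(w^0)-2L^4\omega|J|+t_{\tau_*}\omega/2.$$

Let $G=|X(w^2)\cap u_P|$. Deleting these $G$ items from $X(w^2)$ shows that $\varphi(w^2)\le\varphi(w^0)+2\omega G$. Therefore
$$t_{\tau_*}\le4G+4L^4|J|.\tag{15}$$

The row states under $w^2$ are independent. Let $\eta_r$ be the probability that $u_r\in X(w^2)$, given that $u_r$ is light and the rest of its row is absent. This state has probability at least $L^4p_i/2$. A feasible set has at most $2Lp_ih$ items in column $i$, so $\sum_r\eta_r\le4h/L^3$.

By (C), $\Pr[u_r\in X(w^2)\mid r\in P]\le\eta_r$. Hence
$$\mathbb EG\le4\theta\pi h/L^3=4qU/L^3.$$
Substituting (15) into (14), we conclude that
$$\mathbb E|I|\le16U/L^3+4L^4U/q+O(U/q).$$
This is (12), and Lemma 4.2 follows. □

## 5. Truthful mechanisms.

Both mechanisms of Theorem 1.3 are maximal in range. They use the fact that the sum of two M♮-concave functions can be maximized over the common independent sets of any given size in time polynomial in $n$ ([16]; see [22, Th. D.1]).

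### 5.1 Two functions and one budget.

We prove Theorem 1.3 (i). Take the range
$$\mathcal R=\{X\in\mathcal F_1\cap\mathcal F_2\mid |X|\,c(e)\le B\ \text{ for all }e\in X\}.$$
Its members are feasible. Its best member of size $t$ is found by restricting both functions to the items of cost at most $B/t$.

Let $X_*$ be optimal. If $B=0$ then $X_*\in\mathcal R$, so assume $B>0$. Sort $X_*$ by nonincreasing cost. Cut it into consecutive pieces, each as long as possible subject to lying in $\mathcal R$, and let $l_1,\dots,l_d$ be their sizes.

For $s<d$, the first item of piece $s$ costs more than $B/(l_s+1)\ge B/(2l_s)$. So for $s\le d-2$, piece $s$ costs at least $Bl_s/(2l_{s+1})$. Therefore
$$\sum_{s=1}^{d-2}l_s/l_{s+1}\le2.$$
If $d\ge3$, the product of these ratios is at least $1/n$. The inequality of arithmetic and geometric means then gives $((d-2)/2)^{d-2}\le n$. Hence $d\le(1+o(1))\log n/\log\log n$.

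The function $f_1+f_2$ is submodular on the subsets of $X_*$ and vanishes at $\emptyset$. So some piece has value at least $\mathrm{OPT}/d$. □

### 5.2 One function and $k$ budgets.

Fix $k$ and $t=\lceil1/\varepsilon\rceil$. Call a partition matroid *safe* if all its independent sets satisfy the budgets. The next lemma is a multidimensional form of the reduction from knapsack constraints to partition matroids of Gupta et al. [11].

**Lemma 5.1** *One can construct in polynomial time a list of safe partition matroids such that every set $Y$ with $(1+1/t)c_i(Y)\le B_i$ $(i=1,\dots,k)$ is independent in one of them.*

*Proof.* Make every item that alone violates a budget a loop. Drop the zero budgets and scale the others to $1$. Put $\eta=1/((2k+2)(t+1))$.

The *level* $l(e)$ of an item is the largest integer $l\le\lceil\log_2n\rceil$ with $c_i(e)\le2^{-l}$ for all $i$. Round each $c_i(e)$ up to a multiple of $\eta2^{-l(e)}$. The level and the rounded costs define the *type* of $e$. There are $g=O(\log n)$ types.

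For each nonnegative integer vector $(a_\tau)$ with sum at most $g(1+(2k+1)/\eta)$, form the partition matroid with capacity $\lfloor2^{l(\tau)}a_\tau\eta/g\rfloor$ on type $\tau$. Keep it if these capacities, charged at the rounded costs, satisfy all budgets. There are $2^{O(g)}=n^{O(1)}$ candidates.

A set $Y$ as in the statement satisfies $\sum_{e\in Y}2^{-l(e)}\le2k+1$. If it has $n_\tau$ items of type $\tau$, then $a_\tau=\lceil n_\tau2^{-l(\tau)}g/\eta\rceil$ defines a candidate in which $Y$ is independent. Its charge to budget $i$ is at most $c_i(Y)+(2k+1)\eta+\eta\le1$, so it is kept. □

*Proof of Theorem 1.3 (ii).* For every set $S$ of at most $k^2t^2$ items that satisfies the budgets, apply Lemma 5.1 to $N\setminus S$ with the residual budgets. Add the items of $S$ as free elements to each matroid obtained.

The range consists of the members of $\mathcal F$ that are independent in one of these safe matroids. We can maximize $f$ over this range in polynomial time.

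Let $X_*$ be optimal. If $|X_*|\le k^2t^2$, it lies in the range. Otherwise, for $i=1,\dots,k$ in turn, reserve the $kt^2$ items of $X_*$ with largest $c_i$ among those not yet reserved. Let $X'$ be the rest of $X_*$.

Divide the items of $X'$ fractionally among $t$ parts so that each part has cost $c_i(X')/t$ for every $i$. A basic solution of this system splits at most $kt$ items. Assign the split items arbitrarily. Then, for each $i$, give every part $kt$ of the items reserved for $i$. We obtain a partition $D_1,\dots,D_t$ of $X_*$ with $c_i(D_s)\ge c_i(X')/t$ for all $i$ and $s$.

Let $S$ be the set of reserved items outside $D_s$, and put $Y=X'\setminus D_s$. Then
$$B_i-c_i(S)\ge c_i(Y)+c_i(D_s)\ge(1+1/t)c_i(Y).$$
So $X_*\setminus D_s=S\cup Y$ lies in the range. By submodularity,
$$\sum_{s=1}^t\big(f(X_*)-f(X_*\setminus D_s)\big)\le f(X_*).$$
Hence one of the sets $X_*\setminus D_s$ has value at least $(1-1/t)\mathrm{OPT}$. □
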